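# Undecidability of death for stochastic neural nets with inhibition and slow potential decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coregliano characterized the continuous time Galves–Löcherbach nets that die when all influences are non-negative. We prove that there is no effective characterization once inhibition is allowed. Let all neurons share a regular potential decay, such as $V'=-\mu V^\gamma$ with $\mu\ge0$ and $\gamma\ge1$, and a non-decreasing rate function that vanishes exactly at zero. If an isolated neuron with positive potential may remain silent forever, then every net dies. Otherwise almost sure death is undecidable, both for influences in $\{-1,0,1\}$ and for a bounded number of neurons with integer influences.

## 1. Introduction

In the model of Galves and Löcherbach [6], a neuron fires at random according to its potential. The discharge resets that potential and changes the potentials of the other neurons. Coregliano [3] gave a continuous time version with general potential decays and influences of both signs, and studied when a finite net *dies*, that is, has only finitely many discharges.

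Call a neuron *persistent* if, left alone with any positive potential, it fires almost surely. For non-negative influences, positive initial potentials and mild hypotheses on the decays and rates, the theorem of [3] says that the net dies almost surely if the persistent neurons induce an acyclic digraph, and survives almost surely otherwise. Duarte and Ost [4] and Robert and Touboul [13] proved death for excitatory nets with exponential decay and rates that vanish fast enough at zero. Löcherbach and Monmarché [9] showed that in mean field nets this can take a time exponential in the number of neurons.

We treat influences of both signs. We assume that the neurons share a decay that is *regular* in the sense of Section 2. This includes the absence of decay and all the laws $V'=-\mu V^\gamma$ studied in [3]. To each two-counter machine we associate a net with influences in $\{-1,0,1\}$, which depends neither on the decay nor on the rates. If the machine halts, the net dies almost surely from every state. If it does not halt and the neurons are persistent, one unit of potential on a distinguished neuron keeps the net alive forever almost surely (Theorem 5.1).

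Hence, for identical neurons, the death problem is either trivial or undecidable. In the second case it is also undecidable for a bounded number of neurons with integer influences, and no computable function of the size bounds the lifetimes of the signed digraphs that die (Corollary 5.2).

We derive two further results. For exponential decay of rate $\mu$, no algorithm separates the nets whose mean number of discharges stays bounded as $\mu\to0$ from those that have more than $\exp(\kappa/\sqrt\mu)$ discharges with high probability for some $\kappa>0$ (Theorem 5.3). Without decay, it is undecidable whether death has positive probability even if one neuron is purely inhibitory and all the others are purely excitatory (Theorem 5.4).

The closest earlier result that we know is due to Baeumer and Kresin [2]. They prove that the existence of a stationary regime is undecidable for Hawkes processes with signed rational interactions, in unbounded dimension. Gamarnik [7] obtained a result of this kind for constrained random walks. In both works an endless computation sends the process to infinity. Here the resets bring the process back to a fixed bounded set at a geometric rate, so the computation has to take place on rare excursions. The universality of deterministic nets [10, 14] does not apply either, since any neuron with positive potential may be the next to fire.

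We borrow three ideas for the construction. Checking resets against a copy that is never reset comes from reset Petri nets; see [1, 5]. Encoding counters by powers of two in real variables is standard for hybrid automata [8]. Errors are also made summable by a geometric change of scale in [2], although that scale grows and ours shrinks.

Section 2 recalls the model. Section 3 describes the construction, first informally and then formally. Section 4 determines when the resulting net can lose all its potential, and Section 5 contains the theorems.

## 2. Continuous time model

### 2.1. The model

A *net* has a finite set $I$ of $N$ neurons and real influences $W_{i\to j}$, with $W_{i\to i}=0$. We say that $i$ *excites* $j$ if $W_{i\to j}>0$ and *inhibits* $j$ if $W_{i\to j}<0$. A *signed digraph* is a net with influences in $\{-1,0,1\}$. We put $w=\max\{1,\max_{i,j}|W_{i\to j}|\}$.

Each neuron has a *rate function* $\varphi_i\colon\mathbb R_+\to\mathbb R_+$, always assumed non-decreasing and zero exactly at $0$.

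The neurons share a *decay* $V\colon\mathbb R_+\times\mathbb R_+\to\mathbb R_+$. As in [3], the value $V(u,t)$ is non-decreasing in $u$ and non-increasing in $t$, and we have $V(u,0)=u$ and $V(u,t+t')=V(V(u,t),t')$. We always assume that $V$ is *regular*, meaning that:

- **(R1)** $V(u,t)\to u$ as $t\downarrow0$, for every $u$;
- **(R2)** for every $t$, the ratio $V(u,t)/u$ is positive and non-increasing in $u>0$.

Condition (R2) says that a higher potential loses at least the same fraction as a lower one. Suppose $V$ is the flow of $V'=-g(V)$, where $g\ge0$ is locally Lipschitz, $g(0)=0$ and $g(u)/u$ is non-decreasing. Then $V$ is regular, because
$$\frac{V(u,t)}{u}=\exp\Big(-\int_0^t\frac{g(V(u,s))}{V(u,s)}\,ds\Big).$$
This covers $g(u)=\mu u^\gamma$ for all $\mu\ge0$ and $\gamma\ge1$.

The process starts from a state $U_0=a\in\mathbb R_+^I$, and its law is denoted by $\mathbb P_a$. Given $U_{s-1}$, the neurons draw independent wait times. That of $i$ exceeds $t$ with probability
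$$\exp\Big(-\int_0^t\varphi_i(V(U_{s-1}(i),r))\,dr\Big).$$
If all of them are infinite, there are no more discharges. Otherwise the neuron $i_s$ with the least wait time $t_s$ fires, and
$$U_s(i_s)=0,\qquad U_s(j)=\max\{V(U_{s-1}(j),t_s)+W_{i_s\to j},\,0\}\quad(j\ne i_s).\tag{1}$$
We let $n_0$ be the total number of discharges, so that death is the event $\{n_0<\infty\}$. We write $\mathbf 1$ for the state with all potentials equal to $1$, and $\mathbf 1_i$ for the state with potential $1$ at $i$ and $0$ elsewhere.

Neuron $i$ is *persistent* if
$$\int_0^\infty\varphi_i(V(u,t))\,dt=\infty\qquad\text{for every }u>0.$$
Without decay every neuron is persistent. For $V'=-\mu V^\gamma$ with $\mu>0$ and $\varphi_i(u)=\beta u^r$, persistence means $\gamma\ge r+1$. An example from [3] is the reciprocal decay with a linear rate.

A *run* of length $n$ is a sequence of states $U_0,\dots,U_n$ satisfying (1) for some $t_s\ge0$ and some neurons $i_s$ with $U_{s-1}(i_s)>0$. It is *fatal* if $U_n=0$. If all neurons are persistent, then almost surely on $\{n_0<\infty\}$ the trajectory is a fatal run.

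We will often use the following consequence of (R2): *a positive potential stays positive until its neuron fires or is inhibited.*

### 2.2. Low potentials and prescribed discharges

Let $\mathcal B=[0,(N+1)w]^I$. The next lemma is a quantitative form of the first step in the proof of the theorem of [3].

**Lemma 2.1.** There is $p>0$, independent of the decay and of the initial state, such that with probability at least $p$ either $n_0<N$ or one of $U_1,\dots,U_N$ lies in $\mathcal B$.

*Proof.* Call a discharge *good* if, immediately before it, either all potentials are at most $Nw$ or the firing neuron has potential greater than $Nw$. A discharge that never occurs also counts as good.

Given the past and the time of a discharge, the firing neuron is chosen with probability proportional to its current rate. Hence each discharge is good with conditional probability at least
$$p_0=\frac{\min_i\varphi_i(Nw)}{\min_i\varphi_i(Nw)+\sum_i\varphi_i(Nw)}.$$

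Suppose that the first $N$ discharges occur and are good. If one of them is preceded by potentials at most $Nw$, it leads into $\mathcal B$. Otherwise each is fired from a potential above $Nw$. A neuron that has fired cannot regain that much within these discharges, so every neuron fires once and $U_N\in\mathcal B$. Thus $p=p_0^N$ works. ∎

**Proposition 2.2.** If no neuron is persistent, then the net dies almost surely from every state.

*Proof.* Fix $i$ and take $u>0$ with $\int_0^\infty\varphi_i(V(u,t))\,dt<\infty$. Then $V(u,t)\to0$, and (R2) gives $V(u',t)\to0$ for all $u'\ge u$. Every potential therefore decays below $u$ in finite time, so the integral is finite for every initial potential. Consequently the probability of having no further discharge is bounded below on $\mathcal B$. The result follows from Lemma 2.1 and the Markov property. ∎

Given a state $\bar u_0$ and a word $i_1\cdots i_n$ of neurons, define $\bar u_1,\dots,\bar u_n$ by (1) with all $t_s=0$. The word is *safe* from $\bar u_0$ if $\bar u_{s-1}(i_s)\ge1$ for every $s$. We then say that it *leads to* $\bar u_n$.

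**Lemma 2.3.** For every $B>0$ and $n\ge1$ there is $p>0$ with the following property. Suppose that a word of length at most $n$ is safe from $a\in[0,B]^I$ and leads to $\bar u$. Then, with $\mathbb P_a$-probability at least $p$, the first discharges spell this word and end in a state between $\bar u-\frac12\mathbf 1$ and $\bar u$. The same $p$ works for all the decays $V(u,\mu t)$ with $0\le\mu\le1$.

*Proof.* All the potentials involved are at most $B'=B+nw$. By (R2), the difference $u-V(u,t)$ is non-decreasing in $u$. By (R1) there is therefore $\tau>0$ such that $u-V(u,t)\le 1/(2n)$ whenever $u\le B'$ and $t\le\tau$.

If the first $s$ discharges are as prescribed and have wait times at most $\tau$, then induction in (1) gives
$$\bar u_s-\tfrac{s}{2n}\mathbf 1\le U_s\le\bar u_s.$$
The next prescribed neuron then keeps potential at least $1/2$ for a time $\tau$. Its wait time is at most $\tau$, and all the others exceed $\tau$, with probability at least
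$$\big(1-e^{-\tau\min_i\varphi_i(1/2)}\big)\,e^{-\tau\sum_i\varphi_i(B')}.$$
Take $p$ to be the $n$-th power of this number. ∎

## 3. The net of a counter machine

### 3.1. Counter machines

A *machine* $M$ is a finite digraph with an initial vertex and a different halting vertex. Each arc is labelled $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$, with $j\in\{1,2\}$.

On input $k\in\mathbb N$, two counters start at $(k,0)$. Along a walk from the initial vertex, $\mathrm{inc}_j$ and $\mathrm{dec}_j$ change counter $j$ by $+1$ and $-1$. The walk is a *computation* if no counter becomes negative and $\mathrm{zero}_j$ is used only when counter $j$ is zero. The machine *halts on $k$* if some computation ends at the halting vertex.

We use two theorems of Minsky [11, Chapter 14]. It is undecidable whether a given machine halts on $0$. Moreover, there is a fixed machine for which it is undecidable whether it halts on a given $k$.

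We assume that some walk joins the initial vertex to the halting vertex. This can be arranged by adding a path labelled $\mathrm{inc}_1\,\mathrm{zero}_1$, which no computation traverses.

### 3.2. The idea

Any neuron with positive potential may fire, so we cannot prevent mistakes. Instead, a serious mistake leaves potential on a *monitor* neuron, whose discharge restarts the simulation.

Counters $C_1,C_2$ are stored as three potentials close to $z$, $2^{C_1}z$ and $2^{C_2}z$. A step of the machine moves these numbers from three *registers* to three others, dividing each by $2$, $4$ or $8$. An emptied register must still be able to fire, which shows that not too much was withdrawn. A twin monitor gets the same deposits and withdrawals without being reset. It must end at zero, which shows that not too little was withdrawn.

Decay threatens the second check, since it erodes what the twin remembers. A *clock* neuron controls this. The clock is kept above the quantities being checked. It starts $20$ units ahead of its own twin and must finish more than $19$ units ahead. This bounds the relative decay during the entire attempt, however long it is. Since the stored numbers shrink geometrically, their relative errors then have a small sum.

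### 3.3. Formalization

Fix $M$ and $k$. The net $\mathcal N(M,k)$ has the following neurons:

- a *clock* $c$;
- six *registers* $x_{j,\ell}$, where $j\in\{0,1,2\}$ and $\ell$ is read modulo $2$;
- twenty *monitors*, namely $y_c$, $p_c$, and $y_x,p_x,q_x$ for each register $x$;
- *control neurons*, defined below.

Each control neuron carries one of the following instructions, which specifies its influences on the non-control neurons.

| Instruction | Influences |
|---|---|
| $\mathsf{up}$ | $+1$ on $c$; $-1$ on every register and monitor |
| $\mathsf{open}(x)$ | $+1$ on $x,c,y_c$ |
| $\mathsf{add}(x)$ | $+1$ on $x,y_x,c,y_c$ |
| $\mathsf{load}$ | $2^k$ times those of $\mathsf{add}(x_{1,0})$ |
| $\mathsf{sub}(x)$ | $-1$ on $x,y_x$; $+1$ on $c,y_c$ |
| $\mathsf{ask}(x)$ | $+1$ on $p_x,c,y_c$ |
| $\mathsf{ack}(x)$ | $-1$ on $q_x$; $+1$ on $c,y_c$ |
| $\mathsf{drain}$ | $-1$ on $c,y_c$ |
| $\mathsf{down}$ | $-1$ on $c$ |
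| $\mathsf{last}$ | $+1$ on $p_c$ |
| $\mathsf{stop}$ | none |

**Programs.** A superscript $+$ means one or more repetitions, and $*$ means zero or more. Products denote concatenation. Put
$$\mathsf O_\ell=\prod_{j=0}^2\mathsf{open}(x_{j,\ell}),\qquad \mathsf T_\ell=\prod_{j=0}^2\mathsf{ask}(x_{j,\ell})\,\mathsf{ack}(x_{j,\ell}).$$

Let $f_1\cdots f_h$ be any walk of $M$ from the initial vertex to the halting vertex. For $1\le\ell\le h$, abbreviate $[j/d]=\mathsf{sub}(x_{j,\ell-1})^d\,\mathsf{add}(x_{j,\ell})$. With $j'=3-j$, let $\mathsf R_\ell$ be any word of the form
$$\begin{array}{ll}
[0/4]^+\,[j/2]^+\,[j'/4]^+&\text{if $f_\ell$ is labelled }\mathrm{inc}_j,\\[2pt]
([0/4]\,[j/4])^+\,[j'/4]^+&\text{if $f_\ell$ is labelled }\mathrm{zero}_j,\\[2pt]
([0/4]\,[j/8])^+\,[j/8]^*\,[j'/4]^+&\text{if $f_\ell$ is labelled }\mathrm{dec}_j.
\end{array}$$
A *work word* is any concatenation of the following four parts:

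1. $\mathsf O_0\mathsf T_0\mathsf O_1\mathsf T_1$;
2. $\mathsf O_0\,\big(\mathsf{add}(x_{0,0})\,\mathsf{load}\,\mathsf{add}(x_{2,0})\big)^+$;
3. $\prod_{\ell=1}^h\mathsf O_\ell\,\mathsf R_\ell\,\mathsf T_{\ell-1}$;
4. $\mathsf{sub}(x_{0,h})^+\,\mathsf{sub}(x_{1,h})^+\,\mathsf{sub}(x_{2,h})^+\,\mathsf T_h$.

A *program* is a word of the form
$$\mathsf{up}^{20}\ (\text{work word})\ \mathsf{drain}^+\ \mathsf{down}^{19}\ \mathsf{last}\ \mathsf{stop}.$$

The programs form a regular language that does not depend on $k$. From $M$ we can therefore compute a digraph $H$, with arcs labelled by instructions, whose walks from a source to a sink spell exactly the programs. We require that:

- $H$ has no loops, and every arc lies on a walk from the source to the sink;
- the source meets a single arc $\alpha$, which leaves it;
- the sink meets a single arc $\omega$, which enters it.

To obtain $H$, take a finite automaton for the programs with their first and final letters removed. Record the parity of the number of letters read, which eliminates loops. Delete the useless vertices and merge the accepting ones. These have no outgoing arcs, because $\mathsf{last}$ occurs only at the end. Finally, attach $\alpha$ and $\omega$.

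The control neurons are the arcs of $H$. We say that $e'$ *follows* $e$ if $e'$ leaves the vertex that $e$ enters.

**Influences.** Besides those in the table, the non-zero influences are the following.

1. A control neuron has influence $+1$ on the control neurons that follow it, and $-1$ on all other control neurons.
2. A register $x$ has influence $-1$ on $p_x$ and $+1$ on $q_x$.
3. A monitor has influence $-1$ on all control neurons and $+1$ on all other neurons.
4. The clock has influence $+1$ on $\alpha$, and $-1$ on $p_c$ and on all control neurons except $\alpha$ and $\omega$.

The number of neurons does not depend on $k$, and $\mathcal N(M,0)$ is a signed digraph.

We call a state *ready* if the clock has positive potential and all control neurons have potential zero. For example, $\mathbf 1_c$ is ready.

## 4. Fatal runs

This section is deterministic and concerns $\mathcal N(M,k)$ with an arbitrary regular decay. We call a discharge *principal* if it is not that of a register. Registers influence neither the clock nor the control neurons.

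**Lemma 4.1.** In a run from a ready state, the control neurons have potential at most $1$. If a control neuron $e$ has positive potential, then either the latest principal discharge excited $e$, or that discharge was of $c$ and $e=\omega$.

*Proof.* The second assertion holds as long as the first does, since in all remaining cases a principal discharge resets $e$ or has influence $-1$ on it. Arguing by induction, it suffices to show that a control neuron $e$ has potential zero whenever a neuron $i$ is about to excite it.

Suppose not. Then there is a preceding principal discharge, say of $i'$, and either $i'$ excites $e$ or $(i',e)=(c,\omega)$.

If $i=c$, then $e=\alpha$, so $i'=c$. This is impossible, as nothing excites $c$ between these two discharges.

Otherwise $i$ is a control neuron and $e$ follows $i$, so $i\ne\omega$. Since $i$ has positive potential, $i'$ excites $i$. If $i'=c$, then $i=\alpha$ and $e\in\{\alpha,\omega\}$, but neither of these arcs follows $\alpha$. If $i'$ is a control neuron, then both $i$ and $e$ follow $i'$. As $e$ also follows $i$, the arc $i$ is a loop, a contradiction. ∎

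**Lemma 4.2.** In a fatal run from a ready state, the sequence of principal discharges ends with
$$c,\ e_1,\ \dots,\ e_r,\ c,\ \omega,$$
where $e_1\cdots e_r\,\omega$ is a walk from the source to the sink of $H$.

*Proof.* The sequence is not empty, because the clock starts with positive potential. Every principal discharge other than that of $\omega$ excites the clock or a control neuron. Hence the final one is of $\omega$.

Let $e_r$ be the last neuron to excite $\omega$ before this discharge. Its label is $\mathsf{last}$. By Lemma 4.1, the principal discharges in between are all of $c$, so there is at most one. There is at least one, since $e_r$ excites $p_c$ and $p_c$ must end at zero.

By Lemma 4.1 again, the principal discharge preceding that of a control neuron $e\ne\omega$ excites $e$. It is a discharge of $c$ if $e=\alpha$, and otherwise of an arc that $e$ follows. Going backwards from $e_r$ gives the claim. ∎

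The next proposition is the main part of the argument.

**Proposition 4.3.** If there is a fatal run of length $n$ from a ready state, then $M$ has a halting computation on $k$ of length at most $n$.

*Proof.* We discard the part of the run up to and including the first discharge displayed in Lemma 4.2, and renumber. Then $U_0(c)=0$ and no monitor fires. The principal discharges spell a program, with one discharge of $c$ inserted between $\mathsf{last}$ and $\mathsf{stop}$. The initial potentials of the registers and monitors are arbitrary.

Let $s_1$, $s_2$ and $s_3$ be the indices in the run of the final $\mathsf{up}$, the final letter of the work word and the final $\mathsf{drain}$. Write $c_s=U_s(c)$ and $\varepsilon=1/20$.

We first bound the decay, then locate the discharges of the registers, and finally recover a computation.

*First step.*

We have $0<c_{s_1}\le20$, and the clock is not inhibited in $(s_1,s_2]$. It is not excited after $s_2$, yet it fires after the nineteen instructions $\mathsf{down}$. Hence $c_s>0$ for $s_1\le s\le s_3$, and $c_{s_3}>19$. Define
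$$\theta_s=\frac{V(c_{s-1},t_s)}{c_{s-1}}\in(0,1]\quad(s_1<s\le s_3),\qquad \Theta_s=\prod_{s<v\le s_3}\theta_v\quad(s_1\le s\le s_3).$$
Then $\Theta_s$ is non-decreasing in $s$, and $c_s=\theta_sc_{s-1}+W_{i_s\to c}$.

For a monitor $m$ and $s_1\le r\le r'\le s_3$, consider the linear recursion
$$Z_r=0,\qquad Z_s=\theta_sZ_{s-1}+W_{i_s\to m}\quad(r<s\le r').$$
We claim that
$$Z_s\le c_s\text{ for all }s\in[r,r']\quad\Longrightarrow\quad U_s(m)\ge Z_s\text{ for all }s\in[r,r'].\tag{2}$$
Indeed, suppose $U_{s-1}(m)\ge Z_{s-1}$. If $0<Z_{s-1}\le c_{s-1}$, then monotonicity and (R2) give
$$V(U_{s-1}(m),t_s)\ge V(Z_{s-1},t_s)\ge\theta_sZ_{s-1}.$$
If $Z_{s-1}\le0$, the inequality between the outer terms is trivial. Since $m$ does not fire, (1) gives $U_s(m)\ge Z_s$.

Apply this with $m=y_c$, $r=s_1$ and $r'=s_3$. In this range $y_c$ and $c$ receive the same influences, so
$$c_s-Z_s=c_{s_1}\Theta_{s_1}/\Theta_s>0.$$
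The monitor $y_c$ is not inhibited after $s_3$, so $U_{s_3}(y_c)=0$, and (2) gives $Z_{s_3}\le0$. Therefore
$$19<c_{s_3}\le c_{s_1}\Theta_{s_1}\le20\,\Theta_{s_1}.$$
Since $c_s\ge c_{s_1}\Theta_{s_1}$ until $s_2$, we conclude that
$$1-\varepsilon<\Theta_s\le1\quad\text{and}\quad c_s>19\qquad(s_1\le s\le s_2).\tag{3}$$

Now let $x$ be a register. The monitor $q_x$ is not inhibited after $s_2$, so $x$ does not fire after $s_2$. Thus none of $y_x,p_x,q_x$ is inhibited after $s_2$, and all three have potential zero at $s_2$. If $m$ is one of them and $s_1\le r\le s_2$, then (2) with $r'=s_2$ gives
$$\Lambda_r(m):=\sum_{r<s\le s_2}\Theta_s\,W_{i_s\to m}=\Theta_{s_2}Z_{s_2}\le0,\tag{4}$$
provided that $Z_s\le c_s$ on $[r,s_2]$.

For $m=y_x$ and $m=p_x$ this proviso always holds, because $W_{i_s\to m}\le W_{i_s\to c}$ for $s_1<s\le s_2$. For $m=q_x$ we will use (4) only when the non-zero influences on $q_x$ after $r$ consist of one $+1$ followed by pairs $(+1,-1)$. In that case $Z_s\le2$, and the proviso follows from (3).

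*Second step.*

We claim that in $(s_1,s_2]$ each register $x$ fires exactly once between each $\mathsf{ask}(x)$ and the next $\mathsf{ack}(x)$, and at no other time.

List in order the occurrences of $\mathsf{ask}(x)$, $x$ and $\mathsf{ack}(x)$ in this interval. The entries $\mathsf{ask}(x)$ and $\mathsf{ack}(x)$ alternate, starting with the former and ending with the latter. Suppose that a proper, possibly empty, final segment of the list consists of triples $\mathsf{ask}(x),x,\mathsf{ack}(x)$. It suffices to show that another such triple precedes it.

By (3) and the monotonicity of $\Theta$, any succession of pairs of influences $(+1,-1)$ contributes at least $-\varepsilon$ in total to the sum in (4). One additional $+1$ before them makes the sum at least $1-2\varepsilon>0$, which is forbidden. We now read the list backwards from our segment.

- The first entry is not $\mathsf{ask}(x)$, by alternation. It is not $x$, which would give an additional $+1$ on $q_x$. So it is $\mathsf{ack}(x)$.
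- The second entry exists and is not $\mathsf{ack}(x)$, by alternation. It is not $\mathsf{ask}(x)$, which would give an additional $+1$ on $p_x$. So it is $x$.
- The third entry exists and is not $\mathsf{ack}(x)$, by alternation. It is not $x$, which would give an additional $+1$ on $q_x$. So it is $\mathsf{ask}(x)$.

This proves the claim.

*Third step.*

Let $f_1\cdots f_h$ be the walk underlying the work word. For $0\le\ell\le h$, let *period $\ell$* be the stretch of the run from the beginning of $\mathsf O_\ell$ to the end of $\mathsf T_\ell$, where we refer to the occurrences in parts 2–4 of the work word. Periods of the same parity are disjoint.

During period $\ell$, the register $x_{j,\ell}$ is opened, receives a total deposit $A_{j,\ell}\ge1$ from $\mathsf{add}$ or $\mathsf{load}$, undergoes $S_{j,\ell}\ge1$ subtractions, and fires, in this order. Its potential before being opened is zero. Indeed, by the second step it fired at its previous test, and part 1 of the work word ensures that there is a previous test.

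Its potential when it fires is thus positive and at most $\max\{1+A_{j,\ell}-S_{j,\ell},0\}$. Since both numbers are integers, $S_{j,\ell}\le A_{j,\ell}$. Moreover, if $d_{j,\ell}\in\{2,4,8\}$ is the divisor used for $j$ in $\mathsf R_\ell$, then
$$A_{j,\ell}=S_{j,\ell-1}/d_{j,\ell}\le A_{j,\ell-1}/2\qquad(1\le\ell\le h).\tag{5}$$

Let $\delta_\ell$ be the increase of $\Theta$ over period $\ell$. By (3), we have $\sum_\ell\delta_\ell\le2\varepsilon$. Put $x=x_{j,\ell}$ and let $\Theta^*$ be the value of $\Theta$ at the end of period $\ell$. The contribution of this period to the sum in (4) for $y_x$ is at least
$$(\Theta^*-\delta_\ell)A_{j,\ell}-\Theta^*S_{j,\ell}\ \ge\ (1-\varepsilon)(A_{j,\ell}-S_{j,\ell})-\delta_\ell A_{j,\ell}.$$

Apply (4) to $y_x$ with $r$ the index immediately before period $\ell$. The sum consists of the contributions of periods $\ell,\ell+2,\dots$. Dropping the later non-negative differences $A-S$ and using (5), we get
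$$(1-\varepsilon)(A_{j,\ell}-S_{j,\ell})\le\sum_{v=\ell}^h\delta_vA_{j,v}\le A_{j,\ell}\sum_{v=\ell}^h2^{\ell-v}\delta_v.$$
Summing the relative losses over $\ell$ gives
$$\sum_{\ell=0}^h\Big(1-\frac{S_{j,\ell}}{A_{j,\ell}}\Big)\le\frac{4\varepsilon}{1-\varepsilon}=\frac4{19}.$$
Hence all the products $P_{j,\ell}=\prod_{v<\ell}S_{j,v}/A_{j,v}$ lie in $(1/2,1]$.

For $j\in\{1,2\}$, let $C_{j,\ell}\in\mathbb Z$ be the value of counter $j$ after $f_1\cdots f_\ell$. Part 2 of the work word gives $A_{j,0}/A_{0,0}=2^{C_{j,0}}$. By (5) and the choice of divisors,
$$\frac{A_{j,\ell}}{A_{0,\ell}}=2^{C_{j,\ell}}\frac{P_{j,\ell}}{P_{0,\ell}}\in\big(2^{C_{j,\ell}-1},\,2^{C_{j,\ell}+1}\big).$$

If $f_\ell$ is labelled $\mathrm{zero}_j$, the form of $\mathsf R_\ell$ gives $A_{j,\ell}=A_{0,\ell}$, and so $C_{j,\ell-1}=C_{j,\ell}=0$. If it is labelled $\mathrm{dec}_j$, then $A_{j,\ell}\ge A_{0,\ell}$, and so $C_{j,\ell}\ge0$. Therefore $f_1\cdots f_h$ is a halting computation, and clearly $h\le n$. ∎

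For the converse we must be able to start from an almost arbitrary state.

**Proposition 4.4.** For every $B$ there is $n$ such that the following holds whenever $u\in[0,B]^I$ and $u(i)\ge1$ for some $i\ne\omega$.

1. Some word of length at most $n$ is safe from $u$ and leads to a ready state in which the clock has potential at least $1$.
2. If $M$ halts on $k$, then some word of length at most $n$ is safe from $u$ and leads to $0$.

*Proof.* All positive influences are at least $1$, so it is safe to fire a neuron that has just been excited.

From every $i\ne\omega$ there is a path of positive influences to a monitor. Indeed, a register $x$ excites $q_x$, the clock excites $\alpha$, and from a control neuron one can follow $H$ to an arc labelled $\mathsf{last}$. Fire all the neurons of a shortest such path. Then alternate between two monitors until all control potentials vanish. The number of discharges is bounded in terms of $B$ and $N$, and the clock and the registers now have potential at least $1$. This proves the first assertion.

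Continue by firing the six registers, then the twenty monitors once each starting with some $q_x$, and then $c$. Now $\alpha$ has potential $1$, the clock and the other control neurons have potential $0$, and all remaining potentials are at most $20$.

Let $f_1\cdots f_h$ be a halting computation, with counters $C_{j,\ell}$. Choose the numbers of repetitions in its work word so that, in the notation of the previous proof,
$$A_{0,\ell}=S_{0,\ell}=4^{h-\ell},\qquad A_{j,\ell}=S_{j,\ell}=2^{C_{j,\ell}}4^{h-\ell}\quad(j=1,2).$$
These are positive integers. They agree with the divisors, with the equality required at zero tests, and with the inequality required at decrements. Let the number of instructions $\mathsf{drain}$ be the total influence of the work word on $y_c$.

Fire a walk of $H$ that spells this program, inserting $x$ after each $\mathsf{ask}(x)$ and $c$ after $\mathsf{last}$. After $\mathsf{up}^{20}$, the clock is at $20$ and the registers and monitors are at $0$. Each register then fires from potential exactly $1$, and its three monitors are back at $0$ after each test.

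The instructions $\mathsf{drain}$ bring $y_c$ to $0$ and $c$ to $20$. The instructions $\mathsf{down}$ bring $c$ to $1$. The discharge of $c$ clears $p_c$ and leaves $\omega$ at $1$. Finally, $\omega$ clears the control neurons, whose potentials are at most $1$ by Lemma 4.1. The word is therefore safe and leads to $0$. ∎

## 5. Death of the system

We now return to the random process.

**Theorem 5.1.** Equip $\mathcal N(M,k)$ with any regular decay, common to all neurons, and any rate functions.

1. If $M$ halts on $k$, then there are $C,\kappa>0$ such that
$$\mathbb P_a(n_0>n)\le Ce^{-\kappa n}$$
for every state $a$ and every $n$. The same constants work for all the decays $V(u,\mu t)$ with $0\le\mu\le1$.
2. If $M$ does not halt on $k$ and all neurons are persistent, then $\mathbb P_a(n_0<\infty)=0$ for every ready state $a$. Moreover, $\mathbb P_a(n_0<\infty)<1$ for every state $a$ with positive entries.

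*Proof.* Suppose that $M$ halts on $k$. By Lemma 2.1, with probability bounded below, the net dies or enters $\mathcal B$ within $N$ discharges.

No neuron fires twice in a row, and every neuron other than $\omega$ excites some neuron other than $\omega$. Hence, within two discharges after entering $\mathcal B$, the net dies or reaches a state covered by Proposition 4.4 with $B=(N+3)w$. By that proposition and Lemma 2.3, it then reaches $0$ in a bounded number of discharges with probability bounded below.

Thus there are $n_*$ and $p_*>0$, independent of $a$ and of $\mu\in[0,1]$, such that $\mathbb P_a(n_0\le n_*)\ge p_*$. The Markov property gives $\mathbb P_a(n_0>rn_*)\le(1-p_*)^r$ for every $r\in\mathbb N$.

Suppose now that $M$ does not halt on $k$ and all neurons are persistent. By Proposition 4.3 there is no fatal run from a ready state, so death from such a state has probability zero. If all entries of $a$ are positive, then with positive probability the first discharge is that of a monitor, which gives the clock potential at least $1$. By Proposition 4.4 and Lemma 2.3, a ready state is then reached with positive probability. ∎

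**Corollary 5.2.** Fix a regular decay and a rate function, common to all neurons. If the neurons are not persistent, then every net dies almost surely from every state. If they are persistent, then the following hold.

1. Each of these properties of a signed digraph is undecidable:
   - it dies almost surely from $\mathbf 1$;
   - it dies almost surely from every state;
   - it dies with positive probability from $\mathbf 1$.
2. There is an absolute constant $N_0$ such that all three properties are undecidable for nets with at most $N_0$ neurons and integer influences.
3. For every computable $F\colon\mathbb N\to\mathbb N$, there is a signed digraph on some number $N$ of neurons that dies almost surely from every state, but has a neuron $c$ with $\mathbb P_{\mathbf 1_c}(n_0>F(N))=1$.

*Proof.* The non-persistent case is Proposition 2.2. In the persistent case, Theorem 5.1 shows that $\mathcal N(M,k)$ has each of the first two properties if and only if $M$ halts on $k$.

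For the third property, add three neurons $b,z,z'$. Let $z$ and $z'$ have influence $+1$ on each other. Let $b$ have influence $-1$ on every other neuron except $c$, and let every other neuron have influence $-1$ on $b$.

Start from $\mathbf 1$. If $b$ fires first, which has positive probability, then $\mathcal N(M,k)$ is left in a ready state and the new neurons stay at zero forever. If another neuron fires first, then $b$ never fires, so at all times one of $z,z'$ has positive potential. Hence death has positive probability if and only if $M$ halts on $k$.

Taking $k=0$ proves the first assertion. Taking Minsky's fixed machine and varying $k$ proves the second.

If the third assertion failed for some $F$, then by Theorem 5.1 and Proposition 4.3 every machine that halts on $0$ would have a halting computation of length at most $F(N)$, where $N$ is the size of $\mathcal N(M,0)$. A finite search would then decide halting. ∎

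With exponential decay and a rate function that is Lipschitz at zero, no neuron is persistent and every net dies. The undecidability then appears in the length of life.

**Theorem 5.3.** Equip the signed digraph $\mathcal N(M,0)$ with any fixed rate functions and the decay $V(u,t)=ue^{-\mu t}$, and start it from $\mathbf 1_c$. If $M$ halts on $0$, then
$$\sup_{0<\mu\le1}\mathbb E\,n_0<\infty.$$
Otherwise there is $\kappa>0$ such that
$$\lim_{\mu\downarrow0}\mathbb P\big(n_0>e^{\kappa/\sqrt\mu}\big)=1.$$
In particular, no algorithm distinguishes these two behaviours.

*Proof.* The halting case is contained in Theorem 5.1. Suppose that $M$ does not halt on $0$.

Let $u_t$ be the vector of potentials at real time $t$. Let $\bar u_t$ be the vector produced from $\mathbf 1_c$ by the same discharges without decay. Then $\bar u_t$ has integer entries and $\bar u_t\ge u_t$. Its successive values therefore form a run with all wait times zero, and Proposition 4.3 gives $\bar u_t\ne0$ for all $t$. Put
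$$\sigma=\inf\{t:\bar u_t(i)-u_t(i)\ge1/2\text{ for some }i\}.$$
If the net dies, then $u_t\to0$, so $\sigma<\infty$.

An *episode* of $i$ is a maximal time interval on which $\bar u_t(i)\ge1$. It starts at time $0$ or at a discharge, and it ends no later than the next discharge of $i$. The difference $\bar u_t(i)-u_t(i)$ is zero outside episodes and at their beginnings. It does not increase at discharges, and between discharges it grows at rate $\mu u_t(i)$.

Let $L=1/(2\sqrt\mu)$, so that $\mu L^2=1/4$. On the event $\{n_0\le n\}$, one of the following must therefore occur.

- Some $U_s$ with $s\le n$ has an entry greater than $L$.
- Some episode, starting at time $0$ or at one of the first $n$ discharges, lasts longer than $L$ before $\sigma$.

Consider the first event, with $\mu$ small enough that $r=\lfloor L\rfloor-N-1$ is positive. A discharge raises each potential by at most $1$, and $U_0\in\mathcal B$. So if $U_s$ has an entry greater than $L$, then $s>r$ and $U_{s-r},\dots,U_s$ all lie outside $\mathcal B$. By Lemma 2.1, the first event has probability at most $n(1-p)^{\lfloor r/N\rfloor}$.

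During an episode of $i$ and before $\sigma$, neuron $i$ has potential at least $1/2$. It thus fires at rate at least $\lambda=\min_j\varphi_j(1/2)$, and the second event has probability at most $(n+1)Ne^{-\lambda L}$.

Hence $\mathbb P(n_0\le n)\le C(n+1)e^{-2\kappa/\sqrt\mu}$ for small $\mu$, with $C,\kappa>0$ independent of $n$ and $\mu$. Take $n=\lfloor e^{\kappa/\sqrt\mu}\rfloor$. ∎

Our control neurons both excite and inhibit. Without decay, we can concentrate all the inhibition in one neuron that excites nothing, so that the net obeys Dale's principle. Shifting the weights and compensating by inhibition is a known device [12]. Here we must also force the compensation to arrive on time.

**Theorem 5.4.** Suppose that there is no decay, and fix a rate function. Consider the nets in which one neuron has all its outgoing influences in $\{-1,0\}$ and all the other influences are in $\{0,1,2\}$. It is undecidable, given such a net and a neuron $c$, whether $\mathbb P_{\mathbf 1_c}(n_0<\infty)>0$.

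*Proof.* Let $I$ and $W$ be the neurons and influences of $\mathcal N(M,0)$. Add four neurons $b,m,z,z'$ and use only the following influences.

- For distinct $i,j\in I$, the influence of $i$ on $j$ is $W_{i\to j}+1$.
- Every $i\in I$ has influence $+1$ on $b$ and on $m$.
- The neuron $b$ has influence $-1$ on every neuron of $I\cup\{m\}$.
- The influences $m\to z$, $z\to z'$ and $z'\to z$ are $+1$.

Without decay, death has positive probability exactly when there is a fatal run.

Firing $i\in I$ and then $b$ has the same effect on $I$ as firing $i$ in $\mathcal N(M,0)$. If $b$ and $m$ were at zero, it also leaves them at zero. So every fatal run of $\mathcal N(M,0)$ from $\mathbf 1_c$ gives a fatal run of the new net.

Conversely, consider a fatal run of the new net from $\mathbf 1_c$. The neuron $m$ never fires, since otherwise one of $z,z'$ would always have positive potential afterwards. The difference $U_s(m)-U_s(b)$ starts at zero and is unchanged by discharges in $I$. It increases by $r-1$ when $b$ fires from potential $r\ge1$.

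As the difference ends at zero, $b$ always fires from potential $1$. Thus the discharges are $i_1,b,i_2,b,\dots,i_n,b$ with $i_1,\dots,i_n\in I$, and $i_1,\dots,i_n$ give a fatal run of $\mathcal N(M,0)$.

By Propositions 4.3 and 4.4, such a run exists if and only if $M$ halts on $0$. ∎

**Observation.** Condition (R1) cannot be omitted from Corollary 5.2. The decay given by $V(u,t)=\min\{u,1\}$ for $t>0$ satisfies all our other hypotheses and makes every neuron persistent. For this decay a signed digraph started from $\mathbf 1$ visits only finitely many states, so its death is decidable.

Our proof uses a decay shared by all neurons, and exactly matching deposits and withdrawals for a register and its twin. We do not know whether the undecidability survives small arbitrary perturbations of the influences.

## References

[1] T. Araki and T. Kasami, *Some decision problems related to the reachability problem for Petri nets*, Theoret. Comput. Sci. **3** (1976), 85–104.

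[2] B. Baeumer and C. Kresin, *Undecidability of stationarity for signed ReLU Hawkes processes*, arXiv:2612.04766, 2026.

[3] L. N. Coregliano, *A continuous time stochastic model for biological neural nets*, arXiv preprint, 2015.

[4] A. Duarte and G. Ost, *A model for neural activity in the absence of external stimuli*, arXiv:1410.6086, 2014.

[5] C. Dufourd, A. Finkel, and Ph. Schnoebelen, *Reset nets between decidability and undecidability*, ICALP 1998, Lecture Notes in Comput. Sci., vol. 1443, Springer, 1998, pp. 103–115.

[6] A. Galves and E. Löcherbach, *Infinite systems of interacting chains with memory of variable length—a stochastic model for biological neural nets*, J. Stat. Phys. **151** (2013), 896–921.

[7] D. Gamarnik, *On deciding stability of constrained homogeneous random walks and queueing systems*, Math. Oper. Res. **27** (2002), 272–293.

[8] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya, *What's decidable about hybrid automata?*, J. Comput. System Sci. **57** (1998), 94–124.

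[9] E. Löcherbach and P. Monmarché, *Metastability for systems of interacting neurons*, arXiv:2004.13353, 2020.

[10] W. Maass, *Lower bounds for the computational power of networks of spiking neurons*, Neural Comput. **8** (1996), 1–40.

[11] M. L. Minsky, *Computation: finite and infinite machines*, Prentice-Hall, 1967.

[12] C. Parisien, C. H. Anderson, and C. Eliasmith, *Solving the problem of negative synaptic weights in cortical models*, Neural Comput. **20** (2008), 1473–1494.

[13] P. Robert and J. Touboul, *On the dynamics of random neuronal networks*, arXiv:1410.4072, 2014.

[14] H. T. Siegelmann and E. D. Sontag, *On the computational power of neural nets*, J. Comput. System Sci. **50** (1995), 132–150.
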